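# PROPER EFFICIENCY AND THE NUMBER OF WEIGHTED SUMS IN VECTOR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Geoffrion proved that a point is properly efficient for concave criteria on a convex set exactly when it maximizes one positively weighted sum of the criteria. Here the $p$ criteria remain concave on a convex set $C$, but decisions must also lie in an arbitrary ground set $S\subseteq R^n$. We show that a feasible point $x^o$ is properly efficient if and only if it maximizes the least of $\min\{p,\eta\}$ positively weighted sums of the gains over $x^o$. The number $\eta$ is defined by the geometry of $S$ at $x^o$ alone, and equals one when $S$ is convex. For every $S$, $x^o$ and $p$ the count is exact, in that some choice of $C$ and of the criteria requires this many sums.

With $d\ge1$ integer variables, $\eta=2^d$ if there are also continuous variables, and $\eta=2^d-1$ if there are none. For closed $S$ and $p\ge2$, a single sum always suffices if and only if $S$ is convex or lies on a line. Multiplier and first-order forms of the theorem are given under a Slater-type condition and under differentiability, respectively.

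## I. INTRODUCTION

Let $S\subseteq R^n$ be any set, let $C\subseteq R^n$ be convex, and let $f=(f_1,\dots,f_p)$ have real values on $C$. We study

$$\text{(VMP)}\qquad \text{V-MAX } f(x)\ \text{ subject to } x\in X=S\cap C .$$

The *ground set* $S$ carries the nonconvex restrictions, such as integrality, sparsity, or a choice among several regimes. It need not be closed or bounded.

When $S=R^n$ and the $f_i$ are concave, Geoffrion [10, Theorem 2] characterized proper efficiency by a single weighted sum. For entirely general problems, the Tchebycheff characterization of Choo and Atkins [6] uses, in effect, the least of $p$ weighted sums. Our purpose is to determine, for each ground set, exactly where between $1$ and $p$ the required number lies.

### PROPER EFFICIENCY

A point $x^o\in X$ is *efficient* if no $x\in X$ has $f(x)\geqq f(x^o)$ and $f(x)\ne f(x^o)$. Following [10], an efficient point is *properly efficient with bound* $M>0$ if, whenever $x\in X$ and $f_i(x)>f_i(x^o)$, some $j$ satisfies

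$$f_i(x)-f_i(x^o)\le M\,\big(f_j(x^o)-f_j(x)\big).$$

It is *properly efficient* if it has some such bound. Let $\Lambda^+$ be the set of vectors in $R^p$ with positive components summing to one.

**Definition:** A point $x^o\in X$ is *$k$-supported* if there are $\lambda^1,\dots,\lambda^k\in\Lambda^+$, not necessarily distinct, such that

$$\min_{1\le l\le k}\ \lambda^l\cdot\big(f(x)-f(x^o)\big)\le0\qquad\text{for all }x\in X. \tag{1}$$

The left side vanishes at $x^o$, so (1) says that $x^o$ maximizes it over $X$. For $k=1$ this means that $x^o$ maximizes $\lambda^1\cdot f$.

### THE SPOKE NUMBER

**Definition:** Let $x^o\in S$. Points $z^1,\dots,z^k\in S$ form a *system of spokes* at $x^o$ if there are scalars $a_1,\dots,a_k>0$ with the following property. Whenever $t\geqq0$, $0<\sum t_i\le1$, and the point

$$x(t)=x^o+\sum_i t_i(z^i-x^o)$$

belongs to $S$, we have

$$x(t)\ne x^o\qquad\text{and}\qquad \max_i a_it_i\ge\tfrac23\sum_i a_it_i. \tag{2}$$

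The *spoke number* $\eta(S,x^o)\in\{1,2,\dots,\infty\}$ is the supremum of the sizes of such systems. It is taken to be $1$ if $S=\{x^o\}$.

Informally, within the polytope spanned by $x^o$ and the $z^i$, the set $S$ stays near the segments $[x^o,z^i]$. Three facts follow directly from the definition.

- Every nonempty subfamily of a system of spokes is a system of spokes.
- If $K$ is convex and contains $x^o$, then $\eta(S\cap K,x^o)\le\eta(S,x^o)$.
- For $i\neq j$, the segment $[z^i,z^j]$ does not lie in $S$, since it contains a point with $a_it_i=a_jt_j$. Hence $\eta=1$ for convex $S$.

### CHARACTERIZATION

Sufficiency needs no assumptions, and the argument is the familiar one for a single sum.

> **Theorem 1.** Every $k$-supported point is properly efficient.

*Proof:* Let $\mu$ be the smallest component occurring in $\lambda^1,\dots,\lambda^k$. Given $x\in X$, put $y=f(x)-f(x^o)$ and choose $l$ with $\lambda^l\cdot y\le0$. If $y\geqq0$ then $y=0$, so $x^o$ is efficient. If $y_i>0$, the least component $y_j$ is negative, and $\mu y_i\le\sum_{r\ne i}\lambda^l_r(-y_r)\le-y_j$. Thus $M=1/\mu$ is a bound. ∎

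Necessity rests on the following extension of the theorem of Fan, Glicksberg and Hoffman [9]. Its proof is the main work of the paper and is given in Appendix A.

> **Theorem (Alternative).** Let $x^o\in S\cap C$, and let $F_1,\dots,F_q$ be concave on $C$ and vanish at $x^o$. Suppose that $\min_jF_j\le0$ on $S\cap C$ and that $\eta(S,x^o)\le k<\infty$. Then there are $w^1,\dots,w^k$ in the unit simplex of $R^q$ such that $\min_l w^l\cdot F\le0$ on $S\cap C$.

> **Theorem 2.** Let the $f_i$ be concave on $C$, let $x^o\in X$, and put $k=\min\{p,\eta(S,x^o)\}$. Then $x^o$ is properly efficient if and only if it is $k$-supported. If $M$ is a bound for $x^o$, the weights can be chosen so that
> $$\lambda^l_i/\lambda^l_j\le \kappa:=\max\{1,(p-1)M\}\qquad\text{for all }i,j,l.$$

*Proof:* In view of Theorem 1, let $x^o$ be properly efficient with bound $M$. Let $b^j\in\Lambda^+$ be proportional to the vector with $\kappa$ in position $j$ and $1$ elsewhere. Put $F_j(x)=b^j\cdot(f(x)-f(x^o))$. We claim that

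$$\min_{1\le j\le p}F_j(x)\le0\qquad\text{for all }x\in X. \tag{3}$$

Put $y=f(x)-f(x^o)$ and let $y_j$ be its least component. If $y_j\ge0$, efficiency gives $y=0$. Otherwise $y_i\le-My_j$ for all $i\ne j$, whence $\kappa y_j+\sum_{i\ne j}y_i\le0$. This proves (3), without using concavity.

If $k=p$, take $\lambda^j=b^j$. If $k<p$, apply the Alternative Theorem to $F_1,\dots,F_p$ and put $\lambda^l=\sum_jw^l_jb^j$. In both cases every component of every $\lambda^l$ lies between $1/(\kappa+p-1)$ and $\kappa/(\kappa+p-1)$. ∎

For convex $S$ we have $k=1$, which is Geoffrion's theorem. The next result shows that neither constant in Theorem 2 can be lowered.

> **Theorem 3.** (a) For every $S\subseteq R^n$, $x^o\in S$ and $p$, there are a polytope $C\ni x^o$ and concave piecewise linear criteria $f_1,\dots,f_p$ on $C$ for which $x^o$ is properly efficient but is not $k'$-supported for any $k'<\min\{p,\eta(S,x^o)\}$.
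>
> (b) For every $p\ge2$ and $M>0$ there is a linear problem with a properly efficient point of bound $M$ such that every family satisfying (1) contains a vector with two components in ratio at least $\kappa$.

*Proof:* (a) We may assume that $x^o=0$ and $k=\min\{p,\eta\}\ge2$. Take spokes $z^1,\dots,z^k$ with scalars $a_i$, and let $C=\operatorname{conv}\{0,z^1,\dots,z^k\}$. Write

$$A(t)=\sum_i a_it_i,\qquad T(x)=\Big\{t\geqq0:\ \sum_i t_i\le1,\ x(t)=x\Big\},$$

and define

$$f_j(x)=\max_{t\in T(x)}\big[A(t)-\tfrac74a_jt_j\big],$$

where $a_jt_j$ is read as zero for $j>k$. These are optimal values of linear programs with right-hand side $x$, so they are concave and piecewise linear. By (2), $T(0)=\{0\}$, and so $f(0)=0$.

Also by (2), $0\notin\operatorname{conv}\{z^i\}$. Hence some linear function $\ell$ is positive at every $z^i$, and there are constants $\alpha,\beta>0$ with

$$\alpha\,\ell(x)\le A(t)\le\beta\,\ell(x)\qquad\text{for all }x\in C,\ t\in T(x).$$

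Let $x\in X$, $x\ne0$. Each $t\in T(x)$ has exactly one index $j$ with $a_jt_j\ge\frac23A(t)$. This divides the convex set $T(x)$ into finitely many disjoint closed parts, so the index is the same throughout $T(x)$. For that index $f_j(x)\le-\alpha\ell(x)/6<0$, while $f_i(x)\le\beta\ell(x)$ for all $i$. Thus $0$ is properly efficient with bound $6\beta/\alpha$.

Since the $i$-th unit vector belongs to $T(z^i)$, every $\lambda\in\Lambda^+$ satisfies $\lambda\cdot f(z^i)\ge a_i(1-\frac74\lambda_i)$. Therefore $\lambda\cdot f(z^i)\le0$ forces $\lambda_i\ge\frac47$. No $\lambda$ does this for two indices, so (1) requires at least $k$ vectors.

(b) Take $X=[0,1]$, $x^o=0$ and $f(x)=x\,(-1,M,\dots,M)$. At $x=1$, condition (1) requires a vector with $\lambda_1\ge M\sum_{i>1}\lambda_i\ge(p-1)M\min_i\lambda_i$. A ratio of at least $1$ occurs in any vector. ∎

Thus $\min\{p,\eta(S,x^o)\}$ is exactly the number of weighted sums that concave problems on $S$ can require at $x^o$. Appendix B establishes the following values.

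| Ground set | Spoke number |
|---|---|
| closed set | $1$ at every point iff the set is convex or collinear |
| $Z^d\times R^{n-d}$, $0\le d<n$ | $2^d$ |
| $Z^d$, $d\ge1$ | $2^d-1$ |
| union of $r$ convex sets | at most $r$ |
| vectors with at most $s$ nonzero components, $1\le s\le n$ | $\binom ns$ at the origin |
| Euclidean sphere, $n\ge2$ | $\infty$ |

## II. THEORY

We now bring in explicit constraints and derivatives. In this section $f$ and $g=(g_1,\dots,g_m)$ are defined on $R^n$, and $X=\{x\in S:g(x)\geqq0\}$. Let $T_X(\bar x)$ be the tangent cone, consisting of all limits of $(x^\nu-\bar x)/\tau_\nu$ with $x^\nu\in X$ and $\tau_\nu\downarrow0$.

**Problem 1** – Find a properly efficient point $\bar x$.

**Problem 2** – Find a point $\bar x$ that is properly efficient in the intersection of $X$ with some neighborhood of $\bar x$.

**Problem $3_k$** – Find $\bar x\in X$ and $\lambda^1,\dots,\lambda^k\in\Lambda^+$ such that
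$$\min_l\ \lambda^l\cdot\big(\nabla f(\bar x)u\big)\le0\qquad\text{for all }u\in T_X(\bar x).$$

**Problem $4_k$** – Find $\bar x\in X$, $\lambda^1,\dots,\lambda^k\in\Lambda^+$ and $y^1,\dots,y^k\geqq0$ in $R^m$ such that
$$\min_l\ \big[\lambda^l\cdot(f(x)-f(\bar x))+y^l\cdot g(x)\big]\le0\qquad\text{for all }x\in S.$$

**Problem $5_k$** – Find a $k$-supported point $\bar x$.

For $S=R^n$, Problems $4_1$ and $5_1$ are the saddle-point and weighted-sum problems of [10]. Complementary slackness is obtained from $4_1$ by putting $x=\bar x$.

We shall use three assumptions.

> **Assumption C:** The $f_i$ and $g_i$ are concave.
>
> **Assumption D:** The $f_i$ are differentiable.
>
> **Assumption Q:** There is an $\varepsilon>0$ such that every $x\in S\setminus X$ is joined, by a segment lying in $S$, to a point $\hat x$ at which every $g_i$ is at least $\varepsilon$ and every $f_i$ is at least $-1/\varepsilon$.

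Assumption Q holds if $S$ is convex and contains a strictly feasible point. More generally, it holds if $S$ is a finite union of convex sets each containing such a point.

An arrow between two problems means that every $\bar x$ solving the first also solves the second, with suitable weights and multipliers.

> **Theorem (Comprehensive).**
>
> (a) $4_k\to5_k\to1\to2$ for every $k$.
>
> (b) Under C, $1\to5_k$ with $k=\min\{p,\eta(S,\bar x)\}$.
>
> (c) Under C and Q, $1\to4_k$ with $k=\eta(S\times R,(\bar x,0))$, provided this number is finite.
>
> (d) Under D, $2\to3_k$ with $k=\min\{p,\eta(T_X(\bar x),0)\}$.

The proof is in Appendix A. Part (d) needs neither concavity nor a constraint qualification. If $S=R^n$, the $g_i$ are differentiable and the Kuhn–Tucker qualification holds, then $T_X(\bar x)$ is the linearized cone. In that case $k=1$, and Farkas' lemma gives the first-order conditions of [10].

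Combining (a) and (c) with the spoke numbers of convex and mixed-integer sets gives two corollaries.

> **COR 1** – If $S$ is convex and C and Q hold, then Problems 1, $4_1$ and $5_1$ are equivalent.
>
> **COR 2** – If $S$ is the intersection of $Z^d\times R^{n-d}$ with a convex set, and C and Q hold, then Problems 1, $4_k$ and $5_k$ are equivalent for $k=2^d$.

The first is the classical result under Slater's condition. In the second, the number of multiplier vectors does not depend on the numbers of criteria, constraints or continuous variables.

## III. DISCUSSION

### COMPARISON WITH EARLIER SCALARIZATION THEOREMS

One line of work keeps a single weighted sum and relaxes concavity to a convexity property of the image of $f$. Examples are the theorem of Yang, Li and Wang [15] and the Gordan theorem of Ruiz Galán [14]. Such hypotheses concern the criteria and the feasible set jointly, and they do not say how many sums are needed when one fails.

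A second line abandons convexity and separates by a cone or a nonlinear function. This includes Benson [5], Henig [11], and Choo and Atkins [6]. Inequality (3), and with it the case $k=p$ of Theorem 2, belongs to this line and is not new. The cone $D$ of Appendix A is the one used by Benson. More recently, Neussel and Stein [13] have studied transformations of the criteria that make a single sum succeed. Here the criteria are left unchanged.

Theorems 2 and 3 join the two lines by an exact count. We know of no earlier result that gives this count for a general ground set, or that identifies the closed ground sets on which Geoffrion's theorem is valid.

### COMPARISON WITH HELLY-TYPE CERTIFICATES

The number $2^d$ goes back to Doignon [7] and Bell [4]. Baes, Oertel and Weismantel [2] used it to obtain optimality conditions and duality, with $2^d$ multiplier vectors, for mixed-integer convex programs with one criterion. The mixed-integer upper bound above and Corollary 2 are vector counterparts of their work, and the idea of using several multiplier vectors is taken from it. Basu et al. [3] extended such certificates to other sets by means of Helly numbers. Averkov [1] compared the Helly number of $S$ with the number of facets of maximal convex sets whose interiors avoid $S$.

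The Helly number cannot give the exact count sought here. It is $n+1$ for $R^n$, where one sum suffices, and it is $2^d$ for $Z^d$, where $2^d-1$ suffice.

Systems of spokes are a pointed, approximate version of the empty polytopes in Hoffman [12]. The parity argument of Appendix B is the classical one of [4, 7, 12]. Enlarging a convex set until it meets obstacles is also a standard device. The additional difficulty in Appendix A is that the obstacle is an arbitrary closed cone, so new contact points may accumulate at old ones. We show that the only harmful kind of accumulation itself produces arbitrarily large systems of spokes. For general background on scalarization, see [8].

### CONCLUSION

For concave criteria, the number of weighted sums needed to characterize proper efficiency is governed by one geometric invariant of the ground set, and Geoffrion's theorem is the case in which that invariant is one.

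The scope of this statement should be kept in mind. Exactness refers to the worst case over $C$ and $f$, and a particular problem may need fewer sums. When $\eta\ge p$, Theorem 3 shows that the classical count $p$ cannot be improved. We do not claim that the counts in parts (c) and (d) of the Comprehensive Theorem are least possible, and we give no algorithm for finding the weights.

## Appendix A

### A LEMMA ON CLOSED CONES

Write $e=(1,\dots,1)\in R^q$, and let $|\cdot|$ be the Euclidean norm. Given a closed cone $D\subseteq R^q$, call vectors $d^1,\dots,d^N\in D$ *separated* if:

- (S1) some $h\geqq0$ has $h\cdot d^i>0$ for all $i$;
- (S2) $\sum t_id^i\notin D$ whenever $t\geqq0$, $\sum t_i=1$ and $\max t_i\le\frac23$.

> **Lemma.** Let $D$ be a nonempty closed cone, not necessarily convex, with $D-R^q_+\subseteq D$ and $e\notin D$. Let $k\ge1$, and suppose that $D$ contains no $k+1$ separated vectors. Then there are nonzero vectors $h^1,\dots,h^j\geqq0$, with $1\le j\le k$, such that $\min_i h^i\cdot y\le0$ for all $y\in D$.

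*Proof:* If $e\cdot y\le0$ on $D$, take $h^1=e$. Assume otherwise. We construct successively unit vectors $z^1,z^2,\dots\in D$ and vectors $h^1,h^2,\dots$. Put

$$Q_j=\{y:h^i\cdot y>0,\ i\le j\},\qquad \bar Q_j=\{y:h^i\cdot y\ge0,\ i\le j\},$$

with $Q_0=\bar Q_0=R^q$.

At stage $j\ge1$ we shall have a constant $c_j\ge1$ and a function $\varphi_j(y)=\gamma_j(y)-|y|$. Here $\gamma_j$ is continuous, concave and positively homogeneous on $\bar Q_j$, and smooth on $Q_j$. The following will hold for all $i\le j$.

- (I1) $h^i\geqq0$, $h^i\cdot e>0$, $h^i\cdot z^i=0$, and $h^i\cdot z^l>0$ for $l\le j$, $l\ne i$.
- (I2) $\varphi_j(e)>0$, $\varphi_j(z^i)=0$, and $\varphi_j\le0$ on $D\cap Q_j$.
- (I3) $\varphi_j(y)\le c_j\,h^i\cdot y-(|y|-z^i\cdot y)$ for $y\in\bar Q_j$.
- (I4) If unit vectors $y^\nu\in D$ with $h^i\cdot y^\nu>0$ converge to $z^i$, then $h^i\cdot y^\nu/(1-z^i\cdot y^\nu)\to0$.

If $j\ge1$ and $D\cap Q_j$ is empty, the construction stops. Otherwise Steps A–C carry it from stage $j\ge0$ to stage $j+1$.

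**A. A new contact point.** For $j=0$, let $z$ maximize $e\cdot y$ over the unit vectors of $D$. Then $0<e\cdot z<|e|$, because $e\notin D$. Put $\gamma(y)=e\cdot y/e\cdot z$ and $c=1$.

For $j\ge1$, put

$$H(y)=\Big(\sum_{i\le j}\frac1{h^i\cdot y}\Big)^{-1}\quad\text{on }Q_j,\qquad H=0\quad\text{on }\bar Q_j\setminus Q_j .$$

This multiple of the harmonic mean is continuous, concave and positively homogeneous on $\bar Q_j$, and smooth on $Q_j$. It satisfies $0\le H(y)\le h^i\cdot y$ and $H(z^i)=0$.

Consider the nonnegative continuous function $-\varphi_j/H$ on the set $B$ of unit vectors in $D\cap Q_j$. Suppose that $y^\nu\in B$ converge to some $y\notin B$. Since $D$ is closed, $h^i\cdot y=0$ for some $i\le j$. By (I3),

$$\frac{-\varphi_j(y^\nu)}{H(y^\nu)}\ \ge\ \frac{-\varphi_j(y^\nu)}{h^i\cdot y^\nu}\ \ge\ \frac{1-z^i\cdot y^\nu}{h^i\cdot y^\nu}-c_j .$$

The right side tends to $+\infty$. This is evident if $y\ne z^i$, and follows from (I4) if $y=z^i$. Consequently $-\varphi_j/H$ attains its minimum $s\ge0$ over $B$ at some point $z$. Put $\gamma=\gamma_j+sH$ and $c=c_j+s$.

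In both cases, $\varphi=\gamma-|\cdot|$ is defined on $\bar Q_j$ and is smooth near the unit vector $z\in D\cap Q_j$. It is positive at $e$, nonpositive on $D\cap Q_j$, and zero at $z,z^1,\dots,z^j$. It satisfies (I3) for $i\le j$ with the constant $c$.

**B. A new half-space.** Put $h=\nabla\varphi(z)=\nabla\gamma(z)-z$. Homogeneity gives $h\cdot z=\varphi(z)=0$. Concavity and homogeneity give $\gamma(y)\le\nabla\gamma(z)\cdot y$, that is,

$$\varphi(y)\le h\cdot y-(|y|-z\cdot y)\qquad\text{for }y\in\bar Q_j. \tag{4}$$

Taking $y=e$ gives $h\cdot e>0$. For $i\le j$ we have $h^i\cdot z>0=h^i\cdot z^i$, so $z\ne z^i$, and taking $y=z^i$ gives $h\cdot z^i>0$. A small decrease in any coordinate of $z$ leaves it in $D\cap Q_j$, where $\varphi\le0=\varphi(z)$. Hence $h\geqq0$.

Set $z^{j+1}=z$, $h^{j+1}=h$, $c_{j+1}=c$, and let $\gamma_{j+1}$ be the restriction of $\gamma$ to $\bar Q_{j+1}$. Then (I1)–(I3) hold at stage $j+1$. For (I3) with $i=j+1$, use (4), $c\ge1$, and $h\cdot y\ge0$ on $\bar Q_{j+1}$.

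**C. The contact is flat.** It remains to verify (I4) at $z$. Let $U=\{u:u\cdot z=0,\ z+u\in D\}$ and

$$\sigma=\limsup_{u\to0,\ u\in U\setminus\{0\}}\ \frac{h\cdot u}{|u|^2},$$

with $\sigma=-\infty$ if $0$ is isolated in $U$. For small $u\in U$, Taylor's theorem gives $0\ge\varphi(z+u)=h\cdot u+O(|u|^2)$. Hence $\sigma<\infty$.

Suppose that $\sigma>0$. Choose $r>0$ such that

$$h\cdot u\le\tfrac{13}{12}\sigma|u|^2\qquad\text{for }u\in U,\ |u|\le r. \tag{5}$$

Choose nonzero $u^1,\dots,u^{k+1}\in U$ whose norms $r_i$ satisfy

$$r_1\le r,\qquad r_{i+1}\le r_i/12,\qquad h\cdot u^i\ge\tfrac{11}{12}\sigma r_i^2 .$$

The vectors $z+u^i$ belong to $D$ and satisfy (S1). Let $t$ be as in (S2), and put $u=\sum t_iu^i$. Then $u\cdot z=0$, $|u|\le r$, and

$$|u|^2\le\sum_it_i^2r_i^2+2\sum_{i<l}t_it_lr_ir_l\le\Big(\frac23+\frac16\Big)\sum_it_ir_i^2 .$$

Since $\frac{11}{12}>\frac{13}{12}\cdot\frac56$, it follows that

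$$h\cdot u\ge\tfrac{11}{12}\sigma\sum_it_ir_i^2>\tfrac{13}{12}\sigma|u|^2 .$$

By (5), $z+u\notin D$. We have found $k+1$ separated vectors, contrary to hypothesis. Therefore $\sigma\le0$.

A unit vector $y\in D$ near $z$ has the form $(z+u)/|z+u|$ with $u\in U$ small, and then

$$\frac{h\cdot y}{1-z\cdot y}=\frac{h\cdot u}{\sqrt{1+|u|^2}-1}.$$

The denominator is asymptotic to $|u|^2/2$, so $\sigma\le0$ yields (I4).

**D. Termination.** Suppose that stage $j=k+1$ is reached. By (I1), the vectors $z^1,\dots,z^j$ satisfy (S1) with $h^1+h^2$. Let $t$ be as in (S2) and put $w=\sum t_iz^i$. At least two of the $t_i$ are positive, so $w\in Q_j$ by (I1). As the $z^i$ are distinct unit vectors,

$$\gamma_j(w)\ge\sum_it_i\gamma_j(z^i)=1>|w| .$$

Thus $\varphi_j(w)>0$, and $w\notin D$ by (I2). Again we have $k+1$ separated vectors, a contradiction.

The construction therefore stops at some stage $j\le k$ with $D\cap Q_j$ empty, as required. ∎

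### PROOF OF THE ALTERNATIVE THEOREM

Let $D$ be the closure of

$$D_0=\{(F(x)-v)/a:\ x\in S\cap C,\ v\geqq0,\ a>0\}.$$

It is a closed cone with $D-R^q_+\subseteq D$. Every vector in it has a nonpositive component, so $e\notin D$. Since $D$ contains $F(S\cap C)$, the theorem follows from the Lemma, after normalizing and possibly repeating the $h^i$, once we show that $D$ has no $k+1$ separated vectors.

Suppose that $d^1,\dots,d^{k+1}$ are separated, with $h$ as in (S1). Both conditions survive small perturbations of the $d^i$ within $D$. For (S2), this is because $D$ is closed and $t$ ranges over a compact set. We may therefore take $d^i\in D_0$. Then $F(z^i)\geqq a_id^i$ for some $z^i\in S\cap C$ and $a_i>0$.

Let $t\geqq0$ and $0<\sum t_i\le1$, and suppose that $x(t)=x^o+\sum t_i(z^i-x^o)$ lies in $S$. It also lies in $C$. By concavity and $F(x^o)=0$,

$$F(x(t))\geqq\sum_ia_it_id^i .$$

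Hence $h\cdot F(x(t))>0$, so that $x(t)\ne x^o$. Moreover $\sum a_it_id^i\in D$, so (S2) gives $\max a_it_i>\frac23\sum a_it_i$. Thus $z^1,\dots,z^{k+1}$ is a system of spokes at $x^o$, contradicting $\eta(S,x^o)\le k$. ∎

### PROOF OF THE COMPREHENSIVE THEOREM

**(a)** On $X$ we have $y^l\cdot g\ge0$, which gives $4_k\to5_k$. Theorem 1 gives $5_k\to1$, and $1\to2$ is immediate.

**(b)** Apply Theorem 2 with $C=\{x:g(x)\geqq0\}$.

**(c)** Define $b^j$ and $F_j$ as in the proof of Theorem 2, with $x^o=\bar x$. There is a constant $L>0$ such that $F_j(\hat x)\ge-L$ for all $j$ and all the points $\hat x$ of Assumption Q.

Let $x\in S\setminus X$, and put $v=-\min_ig_i(x)>0$ and $\theta=v/(v+\varepsilon)$. The point $(1-\theta)x+\theta\hat x$ lies in $S$, and it is feasible by concavity of $g$. By (3) and concavity of $F_j$, some $j$ satisfies $(1-\theta)F_j(x)-\theta L\le0$. That is, $F_j(x)\le\rho v$ with $\rho=L/\varepsilon$.

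Let $G$ be the vector whose components are all the functions $F_j$ and $F_j+\rho g_i$. We have shown that at each point of $S$ some component of $G$ is nonpositive. Also $G(\bar x)\geqq0$. On the convex set

$$\tilde C=\{(x,s):0<s\le1\}\cup\{(\bar x,0)\},$$

define

$$\tilde G(x,s)=s\,G\big(\bar x+(x-\bar x)/s\big),\qquad \tilde G(\bar x,0)=0 .$$

These perspective functions are concave. Concavity of $G$ gives $\tilde G(x,s)\leqq G(x)-(1-s)G(\bar x)\leqq G(x)$.

The Alternative Theorem therefore applies to $\tilde G$ on the ground set $S\times R$ at $(\bar x,0)$. Setting $s=1$, we obtain $k$ convex combinations of the components of $G$ whose minimum is nonpositive on $S$. Each has the form $\lambda\cdot(f-f(\bar x))+y\cdot g$, where $y\geqq0$ and $\lambda\in\operatorname{conv}\{b^j\}\subseteq\Lambda^+$.

**(d)** Inequality (3) holds on $X$ near $\bar x$. Divide it by $\tau_\nu$ along a sequence defining a tangent vector $u$, and pass to the limit. This gives

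$$\min_jb^j\cdot(\nabla f(\bar x)u)\le0\qquad\text{for all }u\in T_X(\bar x).$$

If $k=p$ we are done. Otherwise apply the Alternative Theorem to these $p$ linear functions on the ground set $T_X(\bar x)$ at $0$. ∎

## Appendix B

### GROUND SETS REQUIRING ONE SUM

For $p\ge2$, Theorems 2 and 3 show that one sum suffices at $x^o$ for all concave problems on $S$ exactly when $\eta(S,x^o)=1$. We make this condition explicit.

For $u,v\in S$, put $w_\theta=(1-\theta)u+\theta v$. Let $\Theta(u,v)$ be the set of $\theta\in[0,1]$ for which the half-open segment $(x^o,w_\theta]$ meets $S$.

> **COR 3** – We have $\eta(S,x^o)=1$ if and only if $\Theta(u,v)$ is dense in $[0,1]$ for all $u,v\in S$ with $x^o\notin[u,v]$.

*Proof:* Take $x^o=0$. A pair $u,v$ with $0\in[u,v]$ is never a system of spokes, so consider pairs with $0\notin[u,v]$.

Suppose that $\Theta(u,v)$ is dense. Given $a_1,a_2>0$, some $\theta\in\Theta(u,v)$ makes $a_2\theta/(a_1(1-\theta)+a_2\theta)$ lie strictly between $\frac13$ and $\frac23$. The corresponding point of $S$ violates (2), so $u,v$ are not spokes.

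Suppose instead that $\Theta(u,v)$ is not dense. It contains $0$ and $1$. Let $(\alpha,\beta)$ be a component of the complement of its closure in $[0,1]$. Choose $\theta_1\le\alpha$ and $\theta_2\ge\beta$ in $\Theta(u,v)$, so close to $\alpha$ and $\beta$ that the middle third of $[\theta_1,\theta_2]$ lies in $(\alpha,\beta)$. Choose $a_i\in(0,1]$ with $z^i=a_iw_{\theta_i}\in S$. For $t\geqq0$ with $0<t_1+t_2\le1$,

$$t_1z^1+t_2z^2=(a_1t_1+a_2t_2)\,w_\theta\ne0,$$

where $\theta$ is the mean of $\theta_1$ and $\theta_2$ with weights $a_1t_1$ and $a_2t_2$. If this point is in $S$, then $\theta\in\Theta(u,v)$. So $\theta$ is outside the middle third, and (2) holds. Hence $\eta\ge2$. ∎

> **COR 4** – Let $S$ be closed and $p\ge2$. One weighted sum characterizes proper efficiency in all problems (VMP) with ground set $S$ and concave criteria if and only if $S$ is convex or lies on a line.

*Proof:* The convex case is known. If $S$ lies on a line and $x^o\notin[u,v]$, every segment $(x^o,w_\theta]$ contains the nearer of $u$ and $v$, so Corollary 3 applies.

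Suppose that $S$ is neither convex nor collinear. Since it is closed, there are distinct $u,v\in S$ whose open segment misses $S$. There is also a point $w\in S$ off their line. In the plane of these points choose affine coordinates with $u=(-1,0)$, $v=(1,0)$ and $w=(0,1)$.

Let $\Delta$ be their triangle, and let $x^o$ minimize $\psi(x)=4x_1^2+x_2^2$ over $S\cap\Delta$. Then $\psi(x^o)\le\psi(w)=1$. So $x^o$ is neither $u$ nor $v$, and hence is not on $[u,v]$. In particular $\psi(x^o)>0$.

For $\theta$ near $\frac12$ we have $\psi(w_\theta)<\psi(x^o)$. By convexity, $\psi<\psi(x^o)$ along the segment $(x^o,w_\theta]\subseteq\Delta$, which therefore misses $S$. Corollary 3 gives $\eta(S,x^o)\ge2$, and Theorem 3 completes the proof. ∎

### INTEGER AND MIXED-INTEGER VARIABLES

> **COR 5** – The spoke number of $Z^d\times R^{n-d}$ is $2^d$ at every point if $0\le d<n$, and is $2^d-1$ if $d=n\ge1$. Hence concave problems on these sets require, in the worst case, exactly $\min\{p,2^d\}$ and $\min\{p,2^d-1\}$ weighted sums, respectively.

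*Proof:* By translation take $x^o=0$.

For the lower bounds take all $a_i=1$. If $d<n$, use the points $(v,u)$, where $v\in\{0,1\}^d$ and $u\ne0$ is fixed. If $d=n$, use the nonzero points of $\{0,1\}^d$. In both cases $x(t)\ne0$ for $t\ne0$. If $x(t)\in S$, its integer part is a vertex of the unit cube, so only one $t_i$ can be positive. These families are therefore systems of spokes.

For the upper bounds, take any $k$ spokes and let $P=\operatorname{conv}\{0,z^1,\dots,z^k\}$. By (2), $0$ is an extreme point of $P$. Put $P^*=(S\cap P)\setminus\{0\}$. As in the proof of Theorem 3, each $x\in P^*$ has a unique *color*: the index $j$ with $a_jt_j\ge\frac23A(t)$ for all $t\in T(x)$. The point $z^j$ has color $j$. We use two facts.

(i) *A convex subset of $P^*$ has only one color.* Indeed, the vectors $t$ representing its points form a convex set, and the connectedness argument applies again.

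(ii) *A point of color $j$ is not a convex combination of $0$ and points of other colors.* Indeed, such a combination has a representation with $a_jt_j\le\frac13A(t)$.

Let $d<n$, and let $\pi$ be the projection onto the integer coordinates. For $v\in Z^d$ the set $\{x\in P\setminus\{0\}:\pi x=v\}$ is a convex subset of $P^*$. By (i), the color of a point of $P^*$ depends only on its projection.

Choose $x^1,\dots,x^k\in P^*$ of colors $1,\dots,k$ so that $\operatorname{conv}\{\pi x^i\}$ contains as few lattice points as possible. No $\pi x^i$ is a convex combination of the other projections. Otherwise the same combination of the $x^l$ would be a point of $P^*$ of color $i$, contrary to (ii).

If $k>2^d$, two projections $\pi x^i$ and $\pi x^l$ are congruent modulo $2$. The midpoint of $x^i$ and $x^l$ then lies in $P^*$, and by (ii) it has color $i$ or $l$, say $i$. Replace $x^i$ by this midpoint. The new projected hull lies in the old one and omits its vertex $\pi x^i$. This contradicts minimality, so $k\le2^d$.

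Let $d=n$. Choose representatives of the $k$ colors so that $\operatorname{conv}\{0,x^1,\dots,x^k\}$ contains as few lattice points as possible. By (ii), every $x^i$ is a vertex of this polytope. If $k\ge2^d$, two of the $k+1$ points $0,x^1,\dots,x^k$ are congruent modulo $2$. Their midpoint is in $P^*$, and by (ii) it has the color of a nonzero endpoint. Replacing that endpoint by the midpoint again contradicts minimality. Hence $k\le2^d-1$. ∎

### OTHER GROUND SETS

> **COR 6** – (a) A union of $r$ convex sets has spoke number at most $r$ at every point. (b) For $1\le s\le n$, the set of vectors with at most $s$ nonzero components has spoke number $\binom ns$ at the origin. (c) A Euclidean sphere in $R^n$, $n\ge2$, has infinite spoke number at every point.

*Proof:* (a) Two spokes cannot lie in the same convex subset of $S$.

(b) The set is a union of $\binom ns$ subspaces, which gives the upper bound. The indicator vectors of the $s$-element index sets are spokes, since a positive combination of two or more of them has more than $s$ nonzero components.

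(c) Take any distinct points $z^i\ne x^o$ on the sphere. By strict convexity of the ball, for $t\neq0$ the point $x(t)$ lies on the sphere only if one $t_i$ equals $1$. So these points are spokes. ∎
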